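# Super-Polylogarithmic Lower Bounds for Many-Factor Dot Products Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a modulus $m$. We prove that a set-multilinear depth-3 circuit needs $\exp(\Omega((\log\log n)^2))$ product gates to compute a 1-a-strong representation modulo $m$ of the $k$-factor dot product $\sum_{i=1}^n x_{1,i}\cdots x_{k,i}$, provided that $k\ge\exp((\log\log n)^2)$. If each gate applies the same linear form to all $k$ vectors, then $k\ge\log n$ suffices. The method also bounds set systems with restricted intersections modulo $m$.

## 1 Introduction

Over a field, a bilinear circuit for the dot product of two length-$n$ vectors needs $n$ multiplications. Grolmusz [Gro03] showed that modulo 6 a *representation* of the dot product needs only $\exp(O(\sqrt{\log n\log\log n}))$, and he deduced a near quadratic representation of the matrix product. The underlying construction [BBR94], [Gro00] also represents the dot product of $k$ vectors, that is, the trace of a product of $k$ diagonal matrices. The number of product gates does not grow with $k$. How small can this number be? In particular, can it be polylogarithmic in $n$?

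The known lower bounds come from the case $k=2$, where a representation yields a matching vector family. Bhowmick, Dvir and Lovett [BDL14], together with the polynomial Freiman–Ruzsa theorem [GGMT26], give $\Omega(\log n\log\log n)$. If only two residues occur off the diagonal, Saraogi [Sar26] and Aggarwal and Obremski [AO26] give $\Omega(\log^2n/\log\log n)$. For non-prime-power moduli we know of no published bound, for any $k$, that exceeds every power of $\log n$.

Our main result is such a bound when the number of factors is large. For every fixed $m$ and $k\ge\exp((\log\log n)^2)$, set-multilinear depth-3 circuits need $\exp(\Omega((\log\log n)^2))$ product gates. For symmetric circuits, which include the construction above, this holds already for $k\ge\log n$.

We also obtain two results on families of subsets of a $d$-element set whose members have sizes divisible by $m$. If no intersection of two or more members has size divisible by $m$, then the family has at most $\exp\exp(O(\sqrt{\log d}))$ members. If only pairwise intersections are restricted, and all members have size $\ell$, then it has at most $c(\ell)\,d^{\exp(O(\sqrt{\log\ell}))}$ members.

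We do not improve the circuit lower bound for $k=2$, and our bound does not meet the upper bound. The second gap has a specific cause. A lower bound of $\exp(\omega((\log\log n)^2))$ modulo 6 would show that the OR of $h$ bits has degree $\omega(\log h)$ modulo 6, which would improve the theorem of Tardos and Barrington [TB98].

The combinatorial core of the proof, Theorem 12, concerns intersection-closed families of the kind introduced by Nägele, Sudakov and Zenklusen [NSZ19]. It is a quantitative form of a conjecture of Brakensiek, Gopi and Guruswami [BGG19, Conjecture 3.20], who proved the fractional relaxation. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

Throughout, $m=q_1\cdots q_r$ is fixed, where $q_s=p_s^{e_s}$ and the $p_s$ are distinct primes. Implied constants may depend on $m$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. The following is the definition of [Gro03], specialized to our polynomial.

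**Definition 1** *Let*
$$DP_{n,k}=\sum_{i=1}^n x_{1,i}x_{2,i}\cdots x_{k,i}.$$
*A polynomial $\sum T(i_1,\dots,i_k)\,x_{1,i_1}\cdots x_{k,i_k}$ over $Z_m$ is a* 1-a-strong representation *of $DP_{n,k}$ if*

- *$T(i,\dots,i)=1$ for all $i$, and*
- *every other coefficient is divisible by at least one $q_s$.*

*A* set-multilinear $\Sigma\Pi\Sigma$ circuit *with $d$ product gates is an expression over $Z_m$ of the form*
$$\sum_{u=1}^d c_u\prod_{j=1}^k\Big(\sum_{i=1}^n a_{u,j}(i)\,x_{j,i}\Big).\qquad(1)$$
*It is* symmetric *if $a_{u,j}(i)$ does not depend on $j$.*

**Example 2** *Let $m=6$ and $n=t^2$, and write the indices as pairs $(a,b)\in[t]^2$. Then*
$$3\sum_a\prod_j\Big(\sum_b x_{j,(a,b)}\Big)+4\sum_b\prod_j\Big(\sum_a x_{j,(a,b)}\Big)$$
*is a symmetric circuit with $2t$ product gates. Its diagonal coefficients are $1$, and all others are $0$, $3$ or $4$.*

The next theorem is the construction of [Gro00], which was applied to multiple intersections in [Gro02]. We include the proof for comparison with the lower bound.

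**Theorem 3 ([BBR94], [Gro00])** (i) *Let $P$ be an integer polynomial of degree $D$ on $\{0,1\}^h$, with $P(0)=0$ and $P(z)\not\equiv0\pmod m$ for $z\ne0$. If $n\le b^h$, then for every $k$ some 1-a-strong representation of $DP_{n,k}$ has a symmetric circuit with $(hb+1)^{O(D)}$ product gates.*

(ii) *For every $k$, $\exp\big(O\big(\sqrt[r]{\log n(\log\log n)^{r-1}}\big)\big)$ product gates suffice.*

**Proof:** Modulo $p_s$, the number $\binom{w-1}{q_s-1}$ depends only on $w\bmod q_s$. It is non-zero exactly when $q_s\mid w$, and it equals $\pm1$ at $w=0$. Let $Q$ be the multilinear polynomial over $Z_m$ whose values satisfy
$$Q(z)\equiv\binom{P(z)-1}{q_s-1}^{2e_s}\pmod{q_s}\qquad\text{for all } s.$$
It has degree $O(D)$, $Q(0)=1$, and each other value is divisible by some $q_s$.

Regard the indices as words in $[b]^h$. Put $z_t=0$ if $i_1,\dots,i_k$ have the same $t$-th letter and $z_t=1$ otherwise, and let $T=Q(z)$. Expand $Q$ in products of the terms
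$$1-z_t=\sum_{a\in[b]}\prod_j[\,i_j(t)=a\,].$$
Each choice of $O(D)$ positions, with a letter for each, contributes one symmetric gate. This proves (i).

By [BBR94], there is such a $P$ of degree $O(h^{1/r})$. Taking $b=h=O(\log n/\log\log n)$ gives (ii). □

We can now state the main theorem.

**Theorem 4** *There is a constant $C=C(m)$ with the following property. Put*
$$g(d)=\exp\big(C\sqrt{\log 2d}\big),$$
*and suppose that the circuit (1) computes a 1-a-strong representation of $DP_{n,k}$ modulo $m$.*

(i) *If the circuit is symmetric and $k\ge g(d)$, then $\log n\le g(d)$.*

(ii) *If $k\ge Cd^3$, then $\log n\le g(d)$, whether or not the circuit is symmetric.*

**Corollary 5** *For $k\ge\exp((\log\log n)^2)$, every such circuit has $\exp(\Omega((\log\log n)^2))$ product gates. For symmetric circuits the same holds for $k\ge\log n$.*

**Proof:** In general, either $d>(k/C)^{1/3}$ or $g(d)\ge\log n$. For symmetric circuits, $g(d)\ge\min\{k,\log n\}$. □

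If Theorem 3(i) could be applied with $D=O(\log h)$, then $b=2$ would give $\exp(O((\log\log n)^2))$ gates. This is the obstacle mentioned in the Introduction.

For set systems we prove the following, with the same $g$ if $C$ is large enough.

**Theorem 6** *Let $\mathcal F$ be a family of subsets of $[d]$, each of size divisible by $m$.*

(i) *If no intersection of $t$ distinct members, $2\le t\le g(d)$, has size divisible by $m$, then $|\mathcal F|\le\exp(g(d))$.*

(ii) *If all members have size $\ell\ge1$, and no intersection of two distinct members has size divisible by $m$, then $|\mathcal F|\le c(\ell)\,d^{\,g(\ell)}$, where $c(\ell)$ does not depend on $d$.*

To prove both theorems we show that each index, or member of the family, is identified by a small set of gates, or points. If it were not, we could build from the intersections a large cube on which each prime sees a low-degree polynomial. Section 3 shows that these polynomials must be non-zero at a common point, which the hypotheses forbid. Section 4 builds the cube, and Section 5 completes the proofs.

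## 3 On polynomials modulo several primes

Polynomials on a Boolean cube are written in multilinear form. The *density* of a subset of a cube is its uniform measure.

In Lemmas 7–9, $M\ge2$ is an integer, $p$ is a prime not dividing $M$, and $\zeta=e^{2\pi\mathrm i/p}$. A *$D$-variety* is the set of Boolean solutions of any number of congruences modulo $M$, each of degree at most $D$. Put
$$\varepsilon_D=\Big(1-\cos\frac\pi p\Big)\Big(\frac{2^{1-M}}M\Big)^D.$$
The first lemma is Bourgain's estimate [Bou05]; see also [GRS05].

**Lemma 7** *If $S$ is a $D$-variety and $\lambda$ is a linear form over $\mathbb F_p$ with $t$ non-zero coefficients, then*
$$\big|\mathbb E_x\,1_S(x)\zeta^{\lambda(x)}\big|\le(1-\varepsilon_D)^t.$$

**Proof:** The function $1_S$ is an average of functions $e^{2\pi\mathrm iQ/M}$ with $\deg Q\le D$. So it suffices to bound $Z=\mathbb E_x\,e^{2\pi\mathrm iQ(x)/M}\zeta^{\lambda(x)}$. For $D=0$ we have $|Z|\le\cos^t(\pi/p)$.

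For $D\ge1$, write $Z^M$ as an expectation over independent points $x^1,\dots,x^M$. Let $I$ be the set of coordinates on which they all agree. Condition on $I$ and on the points outside $I$. The common part $y\in\{0,1\}^I$ is then uniform.

In $\sum_jQ(x^j)$, the monomials of degree $D$ in $y$ have coefficients divisible by $M$. In $\sum_j\lambda(x^j)$, the coefficients of $y$ are multiplied by $M\not\equiv0\pmod p$. Each coordinate lies in $I$ independently with probability $2^{1-M}$, so induction gives
$$|Z|^M\le\mathbb E\,(1-\varepsilon_{D-1})^{|I\cap\operatorname{supp}\lambda|}=(1-M\varepsilon_D)^t\le(1-\varepsilon_D)^{Mt}.\qquad\square$$

**Lemma 8** *Let $S$ be a $D$-variety of density at least $2^{-E}$. Let $z_1,z_2,\dots$ be distinct variables of the cube, and let $\lambda_i$ be a linear form over $\mathbb F_p$ in which $z_i$ has a non-zero coefficient. Then*
$$\Pr_{x\in S}[\lambda_i(x)\ne0]\ge1/4$$
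*for all but at most $36(E+2)^2/\varepsilon_D$ indices $i$.*

**Proof:** Put $\Delta=(E+2)/\varepsilon_D$. If $\lambda_i$ has at least $\Delta$ non-zero coefficients, Lemma 7 gives $|\mathbb E_{x\in S}\,\zeta^{a\lambda_i(x)}|\le1/4$ for all $a\neq0$ in $\mathbb F_p$. Then $\Pr_S[\lambda_i=0]\le1/p+1/4\le3/4$. So every exceptional form has fewer than $\Delta$ variables.

Suppose there are $b>0$ exceptional indices. Join two of them, $i$ and $i'$, if $z_{i'}$ occurs in $\lambda_i$ or $z_i$ occurs in $\lambda_{i'}$. The average degree is less than $2\Delta-2$, so there is an independent set $I$ with $|I|\ge b/(2\Delta)$.

Given the variables outside $\{z_i:i\in I\}$, at most one value of $z_i$ makes $\lambda_i$ vanish, for each $i\in I$. Call it $z_i^*$, and put $z_i^*=0$ if there is none. Let $X$ count the $i\in I$ with $z_i\ne z_i^*$.

On $S$ the mean of $X$ is less than $|I|/4$, so $\Pr_S[X<|I|/3]\ge1/4$. On the whole cube $X$ is a sum of $|I|$ independent fair bits, so Hoeffding's inequality gives
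$$2^{-E-2}\le\Pr[X<|I|/3]\le e^{-|I|/18}.$$
Hence $|I|\le18(E+2)$ and $b\le36\Delta(E+2)$. □

We pass from linear forms to polynomials by taking repeated differences, as in the work of Gopalan, Lovett and Shpilka [GLS10] on degrees in different characteristics. Monomials are *disjoint* if they share no variable.

**Lemma 9** *There is a constant $C_0=C_0(M,p)$ with the following property. Let $S$ be a $D$-variety of density at least $2^{-E}$, where $E\ge1$. Let $P$ be a polynomial over $\mathbb F_p$ of degree $e$, $1\le e\le D$, with $J\ge C_0^DE^2$ pairwise disjoint monomials of degree $e$. Then $P$ is not constant on $S$.*

**Proof:** Fix the variables outside the $J$ monomials so that the density of $S$ does not decrease. This leaves the coefficients of these monomials unchanged. Arrange the remaining variables into $e$ blocks of size $J$, so that the $i$-th monomial is the product of the $i$-th variables of the blocks.

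A *box* is a choice of two points $u_t^0,u_t^1\in\{0,1\}^J$ for each block $t$. It has $2^e$ vertices, not necessarily distinct. Let $\mathcal B$ be the set of boxes with all vertices in $S$. This is a $D$-variety in $2eJ$ variables. By $e$ applications of the Cauchy–Schwarz inequality, its density is at least $2^{-2^eE}$.

Put $w_t=u_t^1-u_t^0$. The alternating sum of $P$ over the vertices of a box equals $\Lambda(w_1,\dots,w_e)$, where the multilinear form $\Lambda$ consists of the monomials of $P$ with exactly one variable in each block. Writing $\delta_i$ for the $i$-th unit vector, we have $\Lambda(\delta_i,\dots,\delta_i)\ne0$ for all $i$. It suffices to find a box in $\mathcal B$ on which $\Lambda$ is non-zero.

We fix the pairs $(u_t^0,u_t^1)$ one at a time, maintaining two conditions after $t$ steps:

(a) the set $\mathcal B_t$ of completions to a box in $\mathcal B$ has density at least $16^{-t}2^{-2^eE}$;

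(b) there is a set $I_t$ of at least $16^{-t}J$ indices $i$ with $\Lambda(w_1,\dots,w_t,\delta_i,\dots,\delta_i)\ne0$.

They hold for $t=0$. Suppose they hold for some $t<e$. For $i\in I_t$ consider
$$\lambda_i=\Lambda(w_1,\dots,w_t,\;u_{t+1}^1-u_{t+1}^0,\;\delta_i,\dots,\delta_i).$$
This linear form has a non-zero coefficient on the $i$-th variable of $u_{t+1}^1$. Apply Lemma 8 to $\mathcal B_t$, with $2^DE+4D$ in place of $E$. The number of exceptional indices is at most $2^{O(D)}E^2$, which is at most $|I_t|/2$ if $C_0$ is large enough.

Thus, at a random point of $\mathcal B_t$, the expected fraction of non-zero $\lambda_i$ is at least $1/8$. With probability at least $1/15$ this fraction is at least $1/16$. On the other hand, the probability that fixing the $(t+1)$-st pair of this point lowers the density by a factor of more than 16 is at most $1/16$. Some pair therefore preserves both (a) and (b). For $t=e$ we obtain the required box. □

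A polynomial is *sensitive* to a variable at a point if flipping that variable changes its value.

**Theorem 10** *For every $D\ge1$ there is an integer $h=h(D)=2^{O(D)}$ with the following property. For $s\in[r]$, let $P_s$ be a polynomial over $\mathbb F_{p_s}$ of degree at most $D$ on $\{0,1\}^V$, and let $a,b\in\{0,1\}^V$. Suppose that each $P_s$ is either non-zero at $a$, or sensitive at $a$ to more than $h$ variables. Then all the $P_s$ are non-zero at some common point within Hamming distance $h$ of $b$.*

**Proof:** Let $C_0$ be valid in Lemma 9 for each pair $M=p_1\cdots p_{s-1}$, $p=p_s$ with $2\le s\le r$. Put
$$J_1=1,\qquad E_s=D(J_1+\dots+J_{s-1})+\log_2m,\qquad J_s=\lceil C_0^DE_s^2\rceil\quad(2\le s\le r).$$
Let $J=\max_sJ_s$ and $h=rD^2J+rDJ$. Since $r$ is fixed, $h=2^{O(D)}$.

We begin with the Nisan–Smolensky degree reduction (see [BdW02]). Suppose a non-constant $P_s$ does not have $J$ disjoint monomials of top degree. Take a maximal disjoint family of such monomials, and fix their variables to their values in $a$. This fixes fewer than $DJ$ variables and lowers the degree of $P_s$.

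After at most $rD$ such steps, each polynomial is constant or has $J$ disjoint monomials of top degree. At most $rD^2J\le h$ variables have been fixed. By the hypothesis, the constant polynomials are therefore non-zero.

From now on we work in this subcube. For each non-constant $P_s$ choose $J_s$ disjoint monomials of top degree. Let $W_s$ be the set of variables in the monomials chosen for $P_1,\dots,P_s$. We claim that every assignment outside $W_s$ extends to a point at which $P_1,\dots,P_s$ are all non-zero.

For $s=1$ this holds because the restricted polynomial is non-zero. Let $s\ge2$, and fix an assignment outside $W_s$. By induction, the points of $\{0,1\}^{W_s}$ where $P_1,\dots,P_{s-1}$ are all non-zero have density at least $2^{-|W_{s-1}|}$. Some tuple of non-zero values is therefore taken on a set $S$ of density at least $2^{-E_s}$. This set is a $D$-variety modulo $p_1\cdots p_{s-1}$. Either $P_s$ is a non-zero constant, or by Lemma 9 it is not constant on $S$. In both cases it is non-zero somewhere on $S$, and the claim follows.

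Finally, assign the variables outside $W_r$ as in $b$. The resulting point differs from $b$ in at most $rD^2J+|W_r|\le h$ coordinates. □

## 4 On intersections of weighted sets

**Definition 11** *A* weighted set *is a finite set $\Omega$ with functions $w_s:\Omega\to\mathbb F_{p_s}$, $s\in[r]$. For $X\subseteq\Omega$ put $w_s(X)=\sum_{\omega\in X}w_s(\omega)$. We call $X$* good *if $w_s(X)\ne0$ for every $s$.*

**Theorem 12** *There is a function $\gamma(d)=\exp(O(\sqrt{\log2d}))$ with the following property. Let $\Omega$ be a good weighted set with at most $d$ elements, and let $\mathcal X$ be a family of subsets of $\Omega$. Suppose that no intersection of $t$ members of $\mathcal X$, $1\le t\le\gamma(d)$, is good. Then some $R\subseteq\Omega$ with $|R|\le\gamma(d)$ is contained in no member of $\mathcal X$.*

For the proof, fix $D\ge1$ and let $h=h(D)$ be as in Theorem 10. The first lemma removes the bound on $t$. It uses a random restriction in the manner of Razborov and Wigderson [RW93].

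**Lemma 13** *If some non-empty subfamily of $\mathcal X$ has a good intersection, then so does a non-empty subfamily with at most $1+(h+1)d^{1/D}$ members.*

**Proof:** Let $X_0\cap X_1\cap\dots\cap X_t$ be good, with $t$ minimal, and suppose that $t>(h+1)d^{1/D}$. Put $\sigma(\omega)=\{i\in[t]:\omega\notin X_i\}$.

A random $(h+1)$-subset $V\subseteq[t]$ contains a given set of more than $D$ elements with probability less than $1/d$. So we can choose $V$ such that $\sigma(\omega)\subseteq V$ implies $|\sigma(\omega)|\le D$.

For $y\in\{0,1\}^V$, intersect $X_0$, the $X_i$ with $i\notin V$, and the $X_i$ with $y_i=1$. The $s$-th weight of this set is
$$\sum_{\omega\in X_0,\ \sigma(\omega)\subseteq V}w_s(\omega)\prod_{i\in\sigma(\omega)}(1-y_i).$$
These polynomials have degree at most $D$ and are non-zero at the all-ones point. By Theorem 10 they are all non-zero at a point with at most $h$ ones. This contradicts the minimality of $t$. □

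Call a set *closed* if it is $\Omega$ or an intersection of members of $\mathcal X$. Write $\operatorname{cl}(Y)$ for the smallest closed set containing $Y$. Until the end of Lemma 14 we assume that $\Omega$ is the only good closed set.

Let $K$ be closed. Partition $\Omega\setminus K$ into *$K$-classes* according to the value of $\operatorname{cl}(K\cup\{\omega\})$. A class $B$ is *$s$-active* if $w_s(B)\neq0$, and $\alpha_s(K)$ denotes the number of $s$-active classes.

If $K'\supseteq K$ is closed, then $K'\setminus K$ is a union of $K$-classes, and so is every $K'$-class. Consequently $\alpha_s(K')\le\alpha_s(K)$, and
$$\alpha_s(K)=0\quad\Longrightarrow\quad w_s(K')=w_s(\Omega)\ne0\ \text{ for all closed }K'\supseteq K.\qquad(2)$$
In particular, if all the $\alpha_s(K)$ vanish, then $K$ is good, so $K=\Omega$.

We call an $s$-active $K$-class *$s$-isolated at $K'$* if it lies outside $K'$ and its $K'$-class contains no other $s$-active $K$-class. Every $s$-active $K'$-class contains either one $s$-isolated class or at least two $s$-active $K$-classes that are not $s$-isolated. So if a fraction $\beta$ of the $s$-active $K$-classes are not $s$-isolated at $K'$, then
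$$\alpha_s(K')\le(1-\beta/2)\,\alpha_s(K).\qquad(3)$$

**Lemma 14** *Put $v=2h+2$ and $W=\lceil v(2d)^{1/D}\rceil$. For every closed $K\ne\Omega$ there are a set $R$ with $|R|\le rW$ and an index $s$ with $\alpha_s(K)>0$ such that*
$$\alpha_s(\operatorname{cl}(K\cup R))\le\Big(1-\frac1{8r}\Big)\alpha_s(K).$$

**Proof:** Suppose not, and let $A=\{s:\alpha_s(K)>0\}$, which is non-empty. By (3), whenever $|R|\le rW$ and $s\in A$, less than a $1/(4r)$ fraction of the $s$-active $K$-classes fail to be $s$-isolated at $\operatorname{cl}(K\cup R)$. Note that adding a whole $K$-class has the same effect on the closure as adding one of its elements.

*Sampling.* Let $U=A\times[W]$, and call the first coordinate of $i\in U$ its type. For each $i$ of type $s$, choose an $s$-active $K$-class $B_i$ uniformly and independently. Independently of these, choose $V\subseteq U$ uniformly among the sets with $v$ indices of each type. Put
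$$G_i=\operatorname{cl}\Big(K\cup\bigcup_{j\in U\setminus\{i\}}B_j\Big),\qquad G=\operatorname{cl}\Big(K\cup\bigcup_{j\in V}B_j\Big),\qquad\sigma(\omega)=\{i\in U:\omega\notin G_i\}.$$
(Leaving out one sample at a time is also the idea of the sampling lemma of [GW01].)

For $i\notin V$ we have $G\subseteq G_i$. Thus $\omega\in G$ implies $\sigma(\omega)\subseteq V$. But $\sigma(\omega)$ is independent of $V$, and a given set of more than $D$ indices lies in $V$ with probability at most $(v/W)^D\le1/(2d)$. So with probability at least $1/2$,
$$|\sigma(\omega)|\le D\qquad\text{for all }\omega\in G.\qquad(4)$$

Call an index $i$ of type $s$ *useful* if $B_i$ is $s$-isolated at $G_i$. Since $B_i$ is independent of $G_i$, an index fails to be useful with probability less than $1/(4r)$. By Markov's inequality and a union bound over the types, with probability greater than $1/2$ the set $V$ contains more than $v/2>h$ useful indices of every type. Fix an outcome with this property and with (4).

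*Changing a weight.* Let $i\in V$ be useful, of type $s$. We show that there is a closed set $H_i\supseteq G_i$ with
$$w_s(G\cap H_i)\ne w_s(G).\qquad(5)$$
Let $B'$ be the $G_i$-class containing $B_i$. Then $G\cap B'$ is a union of $K$-classes, of which exactly one, namely $B_i$, is $s$-active. Hence $w_s(G\cap B')\ne0$.

Among the $G_i$-classes $Y$ with $w_s(G\cap Y)\ne0$, choose one for which $H=\operatorname{cl}(G_i\cup Y)$ is minimal. Every other $G_i$-class inside $H$ generates, together with $G_i$, a strictly smaller closed set. Therefore
$$w_s(G\cap H)-w_s(G\cap G_i)=w_s(G\cap Y)\ne0.$$
At least one of $H$ and $G_i$ can thus serve as $H_i$. For the indices of $V$ that are not useful, put $H_i=\Omega$.

*The cube.* For $y\in\{0,1\}^V$ and $s\in[r]$ let
$$P_s(y)=w_s\Big(G\cap\bigcap_{i:\,y_i=1}H_i\Big)=\sum_{\omega\in G}w_s(\omega)\prod_{i\in V:\ \omega\notin H_i}(1-y_i).$$
Since $H_i\supseteq G_i$, (4) gives $\deg P_s\le D$. For $s\in A$, (5) shows that $P_s$ is sensitive at $0$ to more than $h$ variables. For $s\notin A$, (2) gives $P_s(0)\neq0$.

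By Theorem 10, some closed subset of $G$ is good, and so $G=\Omega$. But $G=\operatorname{cl}(K\cup R)$ with $|R|\le rW$, and $\alpha_s(\Omega)=0$ for all $s$. This contradicts our supposition. □

**Proof of Theorem 12:** Take $D=\lceil\sqrt{\log2d}\,\rceil$ and
$$\gamma(d)=r^2W(8r\log d+1).$$
Then $\gamma(d)=\exp(O(\sqrt{\log2d}))$ and $\gamma(d)\ge1+(h+1)d^{1/D}$. By Lemma 13, $\Omega$ is the only good closed set.

Start from $K=\operatorname{cl}(\emptyset)$ and apply Lemma 14 repeatedly, replacing $K$ by $\operatorname{cl}(K\cup R)$. The integers $\alpha_s$ start at most $d$ and never increase. At each step a positive one drops to at most $1-1/(8r)$ times its value. So we reach $\Omega$ within $r(8r\log d+1)$ steps.

The union of the sets added has at most $\gamma(d)$ elements, and its closure is $\Omega$. The members of $\mathcal X$ are closed and, not being good, differ from $\Omega$. None of them contains this union. □

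## 5 On 1-a-strong representations and set systems

**Proof of Theorem 4:** Let $\Omega=[d]\times[r]$ and $N=rd$. For $\omega=(u,s)$ write $a_{\omega,j}(i)$ for $a_{u,j}(i)\bmod p_s$, and let
$$F_i=\{\omega\in\Omega:a_{\omega,j}(i)\ne0\text{ for all }j\}.$$
We will find, for every $i$, a set $R_i\subseteq F_i$ of size at most $\gamma(N)$ that is contained in no $F_{i'}$ with $i'\neq i$. The sets $R_i$ are then distinct, so $n\le(N+1)^{\gamma(N)}$. This gives $\log n\le g(d)$ if $C$ is large enough.

Fix $i$, and make $F_i$ a weighted set as follows. For $\omega=(u,s)$ put
$$w_s(\omega)=c_u\prod_ja_{\omega,j}(i),\qquad w_{s'}(\omega)=0\quad(s'\neq s).$$
Then $w_s(F_i)\equiv T(i,\dots,i)=1\pmod{p_s}$, so $F_i$ is good.

Say that a tuple of indices *realizes* $X\subseteq F_i$ if its coefficient $T$ is congruent to $w_s(X)$ modulo $p_s$ for every $s$. By Definition 1, a set realized by a non-constant tuple is not good.

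(i) Let $i_1,\dots,i_t$ be different from $i$, where $1\le t\le\gamma(N)$. For large $C$ we have $k>t\varphi(m)$, where $\varphi$ is Euler's function. Take the tuple with $\varphi(m)$ copies of each $i_l$ and with $i$ in the remaining positions. It is not constant. By symmetry and Fermat's theorem, it realizes $F_i\cap F_{i_1}\cap\dots\cap F_{i_t}$. So Theorem 12 applies to the family $\{F_i\cap F_{i'}:i'\ne i\}$ and gives $R_i$.

(ii) Here Fermat's theorem is replaced by the following result of van Emde Boas and Kruyswijk (see [AGP94, Theorem 1.1]). In a finite abelian group $\Gamma$ of exponent $e$, every sequence of at least $e(1+\log|\Gamma|)$ elements has a non-empty subsequence with product $1$. For $\Gamma=\prod_{(u,s)\in F_i}\mathbb F_{p_s}^*$, a length $\Delta=O(d)$ suffices.

For every $\omega\notin F_i$, reserve a position $j$ with $a_{\omega,j}(i)=0$, and reserve one more position. Reserved positions will always hold $i$, so the elements outside $F_i$ never contribute. From the other positions form $N^2+1$ disjoint blocks of size $\Delta$. This is possible since $k\ge Cd^3$.

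Let $i'\neq i$ and let $B$ be a block. To $j\in B$ assign the element of $\Gamma$ whose $\omega$-coordinate is $a_{\omega,j}(i')/a_{\omega,j}(i)$ if this is non-zero, and $1$ otherwise. Choose a non-empty $J(i',B)\subseteq B$ over which these elements have product $1$, and put
$$Z(i',B)=\{\omega\in F_i:a_{\omega,j}(i')=0\text{ for some }j\in J(i',B)\}.$$
Now take distinct blocks $B_1,\dots,B_t$, $t\ge1$, and indices $i_1,\dots,i_t\ne i$, not necessarily distinct. Place $i_l$ in the positions $J(i_l,B_l)$, and $i$ elsewhere. The term of $\omega\in F_i$ vanishes if $\omega$ lies in some $Z(i_l,B_l)$, and is unchanged otherwise. So this non-constant tuple realizes
$$F_i\setminus\bigcup_{l=1}^tZ(i_l,B_l),\qquad(6)$$
and no set of the form (6) is good.

For each $i'\ne i$ we prune the list of blocks. While some $\omega$ lies in $Z(i',B)$ for at least one but fewer than $N$ of the remaining blocks $B$, discard those blocks. Each $\omega$ causes this at most once, so some block remains. Let $Z(i')$ be the union of $Z(i',B)$ over the remaining blocks, and let $X_{i'}=F_i\setminus Z(i')$. Note that $X_{i'}\supseteq F_i\cap F_{i'}$.

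Every intersection $\bigcap_{i'\in Y}X_{i'}$ with $Y\neq\emptyset$ has the form (6). Indeed, go through the at most $N$ elements $\omega$ of $\bigcup_{i'\in Y}Z(i')$. For each, choose $i'\in Y$ with $\omega\in Z(i')$, and a block $B$, not used so far, that remains for $i'$ and satisfies $\omega\in Z(i',B)$. There are at least $N$ candidates, and fewer than $N$ blocks have been used. If the union is empty, use any one $i'\in Y$ and any block that remains for it.

Thus Theorem 12 applies to the family $\{X_{i'}\}$. It gives a set $R_i$ contained in no $X_{i'}$, and hence in no $F_{i'}$ with $i'\ne i$. □

**Proof of Theorem 6:** For a set $X$, let $\widehat X$ be the family of its subsets with fewer than $m$ elements. This operation commutes with intersections, and $|\widehat X|\le(|X|+1)^m$.

Give a $j$-element subset the $s$-th weight $(-1)^j$ if $j<q_s$, and $0$ otherwise. Then
$$w_s(\widehat X)=\sum_{j<q_s}(-1)^j\binom{|X|}j=\pm\binom{|X|-1}{q_s-1}\pmod{p_s},$$
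so $\widehat X$ is good exactly when $m$ divides $|X|$.

(i) Put $\gamma=\gamma((d+1)^m)$, and take $C$ so large that $g(d)\ge\gamma+1$. For $F\in\mathcal F$, apply Theorem 12 to $\widehat F$ and the family $\{\widehat{F\cap F'}:F'\in\mathcal F,\ F'\ne F\}$. The union of the elements of the resulting $R$ has at most $m\gamma$ points. It lies in $F$ and in no other member. Hence $|\mathcal F|\le(d+1)^{m\gamma}$, which is at most $\exp(g(d))$ for large $C$.

(ii) We use Füredi's theorem [Für83]. For every $\ell$ there is an $\eta(\ell)>0$ such that every finite family $\mathcal F$ of $\ell$-sets has a subfamily $\mathcal F^*$ with $|\mathcal F^*|\ge\eta(\ell)|\mathcal F|$ in which, for each $F\in\mathcal F^*$, the family $\{F\cap F':F'\in\mathcal F^*,\ F'\ne F\}$ is closed under intersection.

In $\mathcal F^*$, therefore, no intersection of two or more members has size divisible by $m$. The argument of (i) applies with $\gamma=\gamma((\ell+1)^m)$ and gives $|\mathcal F^*|\le(d+1)^{m\gamma}$. For large $C$ we have $m\gamma\le g(\ell)$, and (ii) follows. □

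## 6 Open problems

The main remaining question is whether the bilinear dot product needs a super-polylogarithmic number of multiplications modulo 6. Our proof uses the extra factors to form multiple intersections, and we see no substitute for them when $k=2$.

It is also natural to ask whether Theorem 10 holds with $h$ polynomial in $D$. Taking $D$ close to $\log d$ in Section 4 would then give $\log n\le(\log 2d)^{O(1)}$ in Theorem 4. For sufficiently many factors, the lower bound would become $\exp((\log n)^{\Omega(1)})$, which has the same shape as the upper bound of Theorem 3.
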